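# Exact Learning Coefficients for Overparameterized Tucker, Tensor Train and Tree Tensor Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor models are usually fitted without knowing the true ranks. When the fitted ranks are too large, the model is singular, and parameter counting no longer describes its marginal likelihood or its Bayesian generalization error. These quantities are governed by the learning coefficient $\lambda$ and its multiplicity $m$. The pair $(\lambda,m)$ is known for matrix factorization and deep linear networks, where $2\lambda$ is the codimension of the set of true parameters. For overparameterized tensor decompositions of order three or more, to our knowledge, only bounds have been available.

We determine $(\lambda,m)$ for every tree tensor network and every tensor it can represent, with no genericity assumption. A canonical-form expansion shows that the squared error is equivalent to a sum over the connected subnetworks of redundant bonds. We then follow the singular values of these subnetworks from the leaves to the root. As a result, $2\lambda$ is the value of an explicit piecewise linear program, and $m-1$ is the dimension of its solution set. The integer version of the program gives the codimension. The two values agree for tensor trains, but the codimension rule fails for Tucker models, where $2\lambda$ can have any denominator. We also obtain closed forms for the tensor train, Tucker and hierarchical Tucker formats.

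## 1 Introduction

Tensor decompositions make regression, completion and denoising feasible for multiway data, because they replace an order-$N$ array by a few small factors. The sizes of the factors are set by ranks, which the practitioner must guess or select from the data. It is therefore important to know the statistical cost of choosing them too large. We study this cost for the following formats.

**Tucker decomposition.** A core of size $r_1\times\cdots\times r_N$ is multiplied in mode $k$ by a $d_k\times r_k$ matrix.

**Tensor train (TT) decomposition.** Each entry is a product $X_1(i_1)\cdots X_N(i_N)$, where $i_k\in[d_k]$, the matrix $X_k(i_k)$ has size $r_{k-1}\times r_k$, and $r_0=r_N=1$.

**Tree tensor networks.** Let $(V,E)$ be a tree with at least one edge, and let $E(v)$ be the set of edges at $v$. Each vertex has a physical dimension $d_v\ge1$, and each edge has a bond dimension $r_e$. The parameter is a family of cores
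$$\theta=(Z_v)_{v\in V},\qquad Z_v\in\mathbb R^{d_v}\otimes\bigotimes_{e\in E(v)}\mathbb R^{r_e}.$$
Contracting all edges gives a tensor $\Phi(\theta)\in\bigotimes_v\mathbb R^{d_v}$. A path gives the TT format. With $d_v=1$ at the inner vertices, a star gives the Tucker format, a trivalent tree gives the hierarchical Tucker format, and a path gives a deep linear network. A *gauge transformation* multiplies the two ends of each edge by $g_e$ and $g_e^{-\top}$, with $g_e\in GL(r_e)$. It leaves $\Phi$ unchanged.

Fix a true tensor $\mathcal X^\star$ in the image of $\Phi$. Let $s_e$ be the rank of its unfolding across $e$, and call $h_e=r_e-s_e\ge0$ the *excess rank*.

**Learning coefficient.** Consider a statistical model with a compactly supported prior $\varphi$, whose Kullback–Leibler divergence from the truth satisfies
$$K(\theta)\asymp\|\Phi(\theta)-\mathcal X^\star\|_F^2\quad\text{on }\operatorname{supp}\varphi. \tag{1}$$
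With Gaussian noise, (1) holds for denoising, for regression with a nondegenerate design, and for completion with positive sampling probabilities. It also holds for Bernoulli or Poisson entries with the canonical link. The *learning coefficient* $\lambda$, also called the real log canonical threshold, and its *multiplicity* $m$ are characterized by
$$\int e^{-nK(\theta)}\varphi(\theta)\,d\theta\asymp n^{-\lambda}(\log n)^{m-1}\qquad(n\to\infty). \tag{2}$$
Under the standard analyticity and integrability assumptions of Watanabe [2], the log marginal likelihood of $n$ samples is the true log likelihood minus $\lambda\log n-(m-1)\log\log n+O_P(1)$. The expected Bayesian generalization error is $\lambda/n+o(1/n)$. Rank selection by the singular BIC [3] takes the pairs $(\lambda,m)$ as input.

**Limitation of existing works.** There are two gaps. $(i)$ The exact results [4, 5, 6] concern products of matrices. Yoshida and Watanabe [7] pointed out that the learning coefficient of tensor decomposition was unknown, and proved an upper bound for third-order CP models. We know of no exact formula for overparameterized Tucker, TT or hierarchical Tucker models. $(ii)$ The matrix arguments first reduce to a smaller network whose true product is zero. For tensors this reduction is not available, because a redundant bond can couple to the true network at every core.

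### 1.1 Our contribution

Our starting point is the analysis of Qin, Wakin and Zhu [1], who study Riemannian gradient descent when the fitted ranks are exact. They remove the gauge freedom with a canonical form, show that the tensor error is equivalent to the factor error, and separate terms with one perturbed factor from terms with several. At exact ranks, their equivalence implies that $\lambda$ is half the dimension of the model.

With excess ranks the equivalence fails. We restore it by treating an entire connected subnetwork of redundant bonds as a single perturbed factor. This leads to the following result, stated precisely in Theorem 2.

**Theorem 1** (informal version). *For every tree tensor network and every representable $\mathcal X^\star$, the number $2\lambda$ is the value of an explicit piecewise linear program that depends only on the tree and on $(d_v,r_e,s_e)$. Its solution set has dimension $m-1$. Restricting its variables to $\{0,1\}$ gives the codimension of $\Phi^{-1}(\mathcal X^\star)$.*

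For uniform dimensions $d$, fitted ranks $r$ and true ranks $s$, Section 3 derives the following consequences.

- For a TT model with $N\ge4$ and $2\le s<r\le d$,
$$2\lambda=(N-3)(d-1)rs+2r(d-s)+ds^2-\lfloor (r-s)^2/4\rfloor. \tag{3}$$
The cost per core is $(d-1)rs$, whereas parameter counting gives $(d-1)r^2$.
- For a Tucker model with $2\le s\le r\le d$ and $N$ large, $2\lambda=s^N+Nr(d-s)$. The core has $r^N$ entries, but only $s^N$ of them are charged.
- For Tucker models, $2\lambda$ can be smaller than the codimension by an amount linear in $N$.
- For hierarchical Tucker models, $\lambda$ depends on the shape of the tree, although the number of parameters does not.

### 1.2 Related work

Aoyagi and Watanabe [4] computed $(\lambda,m)$ for reduced-rank regression by resolution of singularities, and Aoyagi [5] extended the computation to deep linear networks. Pepin Lehalleur and Rimányi [6] expressed the codimension of the fiber as a quadratic integer program and showed that it equals $2\lambda$. These are the closest results to ours. Their models are the paths with $d_v=1$ at all inner vertices.

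Kurumadani [8] obtains upper bounds for general models from nonsingular points of the set of true parameters. Other recent computations concern factor analysis [9] and polynomial networks [10]. Furman et al. [11] study tree tensor networks as a nonlinear generalization of deep linear networks. Their results concern local minima and saddles, and their minimum-norm points are related to the padded representations below. Table 1 summarizes the comparison.

Several other ingredients have precedents. Orthogonal gauge conditions describe the tangent spaces of fixed-rank tensor manifolds [12, 13]. Orthogonal decompositions into multi-site variations are used for matrix product states [14]. Optimization over the exponents of singular values is the method of diversity–multiplexing analysis [15, 16], and singular-value coordinates are applied to deep linear networks in [17]. Reading a multiplicity from the dimension of an optimal face is familiar from Newton polyhedra [18].

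*Table 1: Learning coefficients of factorized models.*

| Reference | Model | Ranks | $\lambda$ | $m$ |
|---|---|---|---|---|
| [4] | product of two matrices | any | exact | exact |
| [5, 6] | product of several matrices | any | exact | exact |
| [7] | CP, order 3 | any | upper bound | not given |
| implied by [1] | Tucker, TT | $r=s$ | exact | 1 |
| This paper | every tree network | any | exact | exact |

**Notation.** We write $[k]=\{1,\dots,k\}$ and $t_+=\max(t,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Empty products equal 1, and spaces of dimension zero are allowed. Constants in $\lesssim$ and $\asymp$ may depend on the model, the truth and the prior, but never on $n$.

## 2 Learning Coefficients for General Tree Tensor Networks

### 2.1 Padded representations

A representation of $\mathcal X^\star$ is *minimal* if its bond dimensions are $(s_e)$. Extending its cores by zeros to the dimensions $(r_e)$ gives a *padded representation*. The first lemma reduces the problem to such points.

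**Lemma 1.** *If $\Phi(\theta)=\mathcal X^\star$, then the closure of the gauge orbit of $\theta$ contains a padded representation whose cores have Frobenius norms no larger than those of $\theta$.*

The proof is in Appendix B. We assume throughout that $\varphi$ is bounded, compactly supported, and bounded below by a positive constant near some padded representation. By Lemma 1, the last condition holds whenever $\varphi$ is continuous and positive on an open ball about the origin that contains a true parameter.

### 2.2 Distance measure

Define
$$D=\sum_{v}d_v\prod_{e\in E(v)}s_e-\sum_e s_e^2 .$$
For nonempty $J\subseteq E(v)$, define
$$c_v(J)=d_v\prod_{f\in E(v)\setminus J}s_f\;-\;\begin{cases}s_e,&J=\{e\},\\0,&|J|\ge2.\end{cases}$$
These integers are nonnegative, as Appendix B shows. Let $W$ be a family of tensors
$$W_{v,J}\in\mathbb R^{c_v(J)}\otimes\bigotimes_{e\in J}\mathbb R^{h_e}.$$
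After gauge fixing, $W_{v,J}$ will be the block of $Z_v$ in which exactly the edges of $J$ carry redundant indices.

For a nonempty connected set $S\subseteq E$, let $W_S$ be the contraction along $S$ of the tensors $W_{v,S\cap E(v)}$, where $v$ ranges over the vertices of $S$. Put
$$F(W)=\sum_{S\text{ nonempty, connected}}\|W_S\|_F^2 .$$
The next lemma is the overparameterized counterpart of [1, Lemma 1].

**Lemma 2.** *Near every padded representation there are analytic coordinates $(\xi,a,W)$, centered at that point and with $a\in\mathbb R^D$, in which*
$$\|\Phi(\theta)-\mathcal X^\star\|_F^2\asymp\|a\|^2+F(W).$$

Appendix B contains the proof.

### 2.3 A piecewise linear program

Choose any root $o\in V$. For $v\ne o$, let $e_v$ be the edge from $v$ to its parent. For every $v$, let $C(v)$ be the set of edges from $v$ to its children. Introduce variables
$$0\le x_{e,1}\le\cdots\le x_{e,h_e}\le1,\qquad e\in E. \tag{4}$$
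They describe singular values of size $n^{-x_{e,j}/2}$ in the redundant network below $e$.

For $I\subseteq C(v)$ and $\mathbf j\in\prod_{f\in I}[h_f]$, put $x_{I,\mathbf j}=\sum_{f\in I}x_{f,j_f}$. The choice $I=\emptyset$ gives the single value $0$. We form two lists, each sorted in increasing order.

- For $v\neq o$, the list $\alpha_v(x)$ contains each $x_{I,\mathbf j}$ with multiplicity $c_v(I\cup\{e_v\})$. We set $\alpha_{v,i}=\infty$ beyond the end of the list.
- For every $v$, the list $\beta_v(x)$ contains each $x_{I,\mathbf j}$ with $I\ne\emptyset$, with multiplicity $c_v(I)$.

The objective is
$$\Psi(x)=\sum_{v\ne o}\psi_v(x)+\sum_{v}\sum_i(1-\beta_{v,i}(x))_+, \tag{5}$$
where
$$\psi_v(x)=\sum_{i,j}\big(x_{e_v,j}-\alpha_{v,i}(x)\big)_+-\sum_{j<k}\big(x_{e_v,k}-x_{e_v,j}\big).$$
The feasible set $\mathcal P$ consists of the $x$ satisfying (4) and
$$x_{e_v,j}\ge\min\{1,\alpha_{v,j}(x)\}\qquad(v\ne o,\ j\in[h_{e_v}]). \tag{6}$$
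It contains $x\equiv1$. It is a finite union of rational polytopes, on each of which $\Psi$ is affine.

Let $\Psi_{\min}$ be the minimum of $\Psi$ on $\mathcal P$, and let $\mathcal M$ be the set of minimizers. Let $\Psi_{\rm int}$ be the minimum over the points of $\mathcal P$ with all coordinates in $\{0,1\}$.

**Lemma 3.** *For every bounded open neighborhood $\mathcal U$ of $W=0$,*
$$\int_{\mathcal U}e^{-nF(W)}\,dW\asymp n^{-\Psi_{\min}/2}(\log n)^{\dim\mathcal M}.$$
*Moreover, the cone $\{F=0\}$ has codimension $\Psi_{\rm int}$.*

We prove this in Appendix C.

### 2.4 Main result

**Theorem 2.** *Assume (1) and the conditions on the prior in Section 2.1. For every $\mathcal X^\star$ in the image of $\Phi$, relation (2) holds with*
$$\lambda=\frac{D+\Psi_{\min}}2,\qquad m=1+\dim\mathcal M .$$
*The fiber $\Phi^{-1}(\mathcal X^\star)$ has codimension $D+\Psi_{\rm int}$.*

*Proof.* Replacing $n$ by a constant multiple does not change the order in (2). We may therefore take $K=\|\Phi-\mathcal X^\star\|_F^2$. By Lemmas 2 and 3, the integral of $e^{-nK}$ over any sufficiently small neighborhood of a padded representation has order
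$$n^{-D/2}\,n^{-\Psi_{\min}/2}(\log n)^{\dim\mathcal M}.$$
The assumption on $\varphi$ gives the lower bound in (2).

For the upper bound, let $\theta\in\operatorname{supp}\varphi$. If $K(\theta)>0$, a neighborhood of $\theta$ contributes an exponentially small amount. If $K(\theta)=0$, Lemma 1 gives a gauge transformation that carries a neighborhood of $\theta$ into a small neighborhood of a padded representation. This transformation is linear and invertible, and it preserves $K$. Hence the contribution has at most the displayed order. Finitely many such neighborhoods cover $\operatorname{supp}\varphi$.

The same transformations show that the fiber attains its largest local dimension at padded representations. There it is given by $a=0$ and $F(W)=0$. ∎

In particular, the three answers do not depend on the choice of root. If $r_{e_v}\le d_v\prod_{f\in C(v)}s_f$ for all $v\ne o$, then $\alpha_v$ starts with at least $h_{e_v}$ zeros and (6) is vacuous. Since $\Psi$ is convex, the problem is then a single linear program.

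## 3 Applications to Common Tensor Formats

The proofs for this section are collected in Appendix D.

**Tensor train format.** Number the vertices $1,\dots,N$, and let edge $k$ join $k$ and $k+1$. With $s_0=s_N=1$, put
$$p_k=d_ks_{k-1}-s_k,\qquad q_k=d_{k+1}s_{k+1}-s_k.$$
Set $t_0=0$, and let $\mathcal T$ be the set of $t\in\mathbb Z^{N-1}$ with $0\le t_k\le\min\{h_k,\ p_k+d_kt_{k-1}\}$. Define
$$Q(t)=\sum_{k=1}^{N-1}\big[(h_k-t_k)(p_k+d_kt_{k-1}-t_k)+q_kt_k\big].$$

**Theorem 3.** *For the TT format, $2\lambda=D+\min_{\mathcal T}Q$, and this equals the codimension of the fiber. The multiplicity is the largest size of a set of minimizers of $Q$ that is totally ordered coordinatewise.*

*For uniform parameters with $N\ge4$ and $2\le s<r\le d$, formula (3) holds, and*
$$m=\begin{cases}N-2,&r-s=1,\\ N-3,&r-s\text{ even},\\ 2(N-3),&r-s\ge3\text{ odd}.\end{cases}$$

The minimum of $Q$ can be found by dynamic programming along the path. For $N=2$, the function $Q$ is a parabola with vertex $(h_1+d_1-d_2)/2$. Its one or two integer minimizers give the case distinction and parity rule of [4].

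**Tucker format.** Here it is convenient to index the variables by $j\in[r_k]$, with
$$x_{k,j}=0\ \text{ for }j\le s_k,\qquad 0\le x_{k,s_k+1}\le\cdots\le x_{k,r_k}\le1.$$

**Theorem 4.** *For the Tucker format with $N\geq 2$ and $r_k\le d_k$,*
$$2\lambda=\sum_ks_k(d_k-r_k)+\min_x\Bigg\{\sum_k\sum_{j>s_k}(d_k+r_k+s_k+1-2j)\,x_{k,j}+\sum_{\mathbf j\in\prod_k[r_k]}\Big(1-\sum_kx_{k,j_k}\Big)_+\Bigg\}, \tag{7}$$
*and $m-1$ is the dimension of the set of minimizers. In particular:*

*(a) If $d_k-r_k+s_k\ge\prod_{l\ne k}r_l$ for all $k$, then $2\lambda=\prod_kr_k+\sum_ks_k(d_k-r_k)$ and $m=1$.*

*(b) If $d_k+r_k-s_k\le\prod_{l\ne k}s_l$ for all $k$, then $2\lambda=\prod_ks_k+\sum_kr_k(d_k-s_k)$ and $m=1$.*

*(c) If $s_k=1$, $r_k=2$ and $2\le d_k=d\le N$ for all $k$, then*
$$2\lambda=\tfrac32N(d-1)+1,\qquad \operatorname{codim}\Phi^{-1}(\mathcal X^\star)=2N(d-1)+\min_{u\in\{0,\dots,N\}}(2^u-du).$$

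*(d) For every integer $\ell\ge2$, there is a Tucker model of order $\ell+1$ with $2\lambda\in\frac1\ell+\mathbb Z$.*

In (c), the ratio of $2\lambda$ to the codimension tends to $3/4$ as $N\to\infty$ with $d$ fixed. Thus the codimension rule of [6] extends to all paths, but it already fails for a star with three leaves.

**Hierarchical Tucker format.** Take a tree with $N\ge5$ leaves of dimension $d$, whose inner vertices have degree three and $d_v=1$. A *cherry* is an inner vertex adjacent to two leaves. Let $\chi$ be the number of cherries.

**Theorem 5.** *Suppose all fitted ranks equal $r$ and all true ranks equal $s$, where $s<r\le d$, $\ d+r-s\le s^2$ and $\lfloor(r-s)^2/4\rfloor\le s$. Then*
$$2\lambda=Nr(d-s)+s^3+(N-3)\,rs(s-1)-\frac\chi2\Big\lfloor\frac{(r-s)^2}4\Big\rfloor .$$

All trees with $N$ leaves have the same number of parameters here, while $\chi$ ranges from $2$ to $\lfloor N/2\rfloor$. When $r-s\ge2$, a tree with more cherries therefore pays less for its excess rank.

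## 4 Conclusion

We determined the learning coefficient and its multiplicity for every tree tensor network and every representable truth. This supplies the inputs needed for singular BIC rank selection in the Tucker, TT and hierarchical Tucker formats. It also shows that branching produces fractional exponents that do not occur in matrix models.

The results are asymptotic in the sample size for a fixed model, and they do not identify the leading constant in (2). They do not cover CP models or networks with cycles, since Lemmas 1 and 2 use both the tree structure and the freedom to vary every core.

## Appendix A: Technical tools used in the proofs

In this appendix, fix $1\ge\eta_1\ge\cdots\ge\eta_h>0$ and put $w=\prod_{j<k}\eta_k/\eta_j$. Constants depend only on the matrix sizes and on the displayed parameters $b$ and $\kappa$.

**Lemma 4.** *If $O$ is a Haar orthogonal $h\times h$ matrix and $b\ge1$, then*
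$$\mathbb P\big(|O_{jk}|\le b\,\eta_k/\eta_j\ \text{ for all }j<k\big)\asymp w .$$

*Proof.* Near the identity, the entries above the diagonal are coordinates on the orthogonal group. Haar measure has a positive continuous density in them, which gives the lower bound.

For the upper bound, write a standard Gaussian matrix as $Y=OT$, with $T$ lower triangular and independent of $O$. Choose $C$ with $\mathbb P(\|T\|\le C)\ge1/2$. If the stated event holds and $\|T\|\le C$, then for $j<k$,
$$|Y_{jk}|\le C\sum_{l\ge k}|O_{jl}|\le Chb\,\eta_k/\eta_j .$$
The entries of $Y$ are independent with bounded densities, so these inequalities hold together with probability $\lesssim w$. ∎

**Lemma 5.** *Let $G$ be uniform on the spectral unit ball of $\mathbb R^{p\times h}$. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with $1\ge\sigma_1\ge\cdots\ge\sigma_p\ge0$. Let $y_1\ge\cdots\ge y_h$ be the singular values of $\Sigma G$, and set $\sigma_j=y_j=0$ for $j>p$. For $0<\varepsilon\le\eta_h$ and $\kappa\ge1$, define*
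$$u=\prod_{i\le p,\ j\le h}\min\{1,\eta_j/\sigma_i\},\qquad \mathcal C_\kappa=\{\eta_j/\kappa\le\max(\varepsilon,y_j)\le\kappa\eta_j\ \text{ for all }j\}.$$

*(i) We have $\mathbb P(\mathcal C_\kappa)\lesssim u/w$.*

*(ii) If $\eta_j\le\kappa\max(\varepsilon,\sigma_j)$ for all $j\le h$, then $\mathbb P(\mathcal C_{\kappa'})\gtrsim u/w$, where $\kappa'=4\kappa(p+1)h$.*

*Proof.* Let $O$ be an independent Haar matrix with columns $o_k$. Then $H=GO$ has the same law as $G$, and $\Sigma H$ has singular values $y_j$. We estimate the probability of
$$\mathcal E_b=\{\|\Sigma Go_k\|\le b\eta_k\ \text{ for all }k\}$$
in two ways. On this event, $|H_{ik}|\le\min\{1,b\eta_k/\sigma_i\}$. Hence $\mathbb P(\mathcal E_b)\lesssim u$.

Next, condition on a value of $G$ for which $\mathcal C_\kappa$ holds. In the right singular basis of $\Sigma G$,
$$\|\Sigma Go_k\|^2=\sum_jy_j^2(O'_{jk})^2,$$
where $O'$ is again Haar. If $|O'_{jk}|\le\eta_k/\eta_j$ for all $j<k$, then $\mathcal E_{\kappa\sqrt h}$ holds. Conversely, since $\varepsilon\le\eta_k$, the event $\mathcal E_1$ implies $\max(\varepsilon,y_j)|O'_{jk}|\le\eta_k$, and hence $|O'_{jk}|\le\kappa\eta_k/\eta_j$. Lemma 4 gives
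$$\mathbb P(\mathcal E_{\kappa\sqrt h}\mid G)\gtrsim w,\qquad \mathbb P(\mathcal E_1\mid G)\lesssim w\qquad\text{on }\mathcal C_\kappa. \tag{8}$$
The first inequality yields $w\,\mathbb P(\mathcal C_\kappa)\lesssim u$, which proves (i).

For (ii), let $t$ be the number of indices with $\eta_j>\kappa\varepsilon$. For $j\le t$, the hypothesis gives $\sigma_j\ge\eta_j/\kappa$. In particular, $t\le p$. Put $\delta=1/((p+1)h)$, and let $\mathcal B$ be the event that
$$\frac\delta2\le\frac{H_{jj}}{\min\{1,\eta_j/\sigma_j\}}\le\delta\quad(j\le t),\qquad |H_{ik}|\le\frac{\delta}{4\kappa h}\min\{1,\eta_k/\sigma_i\}\quad\text{for all other entries}.$$
This box lies in the spectral unit ball, so $\mathbb P(\mathcal B)\gtrsim u$.

On $\mathcal B$, write $\Sigma H=Y\operatorname{diag}(\eta)$. All entries of $Y$ are at most $\delta$ in absolute value, so $\|Y\|\le1$. Thus $\mathcal E_1$ holds and $y_j\le\eta_j$ for all $j$.

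The first $t$ diagonal entries of $Y$ are at least $\delta/(2\kappa)$, and its other entries are at most $\delta/(4\kappa h)$ in absolute value. For $j\le t$, its leading $j\times j$ block therefore has smallest singular value at least $\delta/(4\kappa)=1/\kappa'$. It follows that $y_j\ge\eta_j/\kappa'$. For $j>t$, we have $\varepsilon\ge\eta_j/\kappa$.

Consequently $\mathcal B\subseteq\mathcal E_1\cap\mathcal C_{\kappa'}$. The second inequality in (8), applied with $\kappa'$, gives $u\lesssim w\,\mathbb P(\mathcal C_{\kappa'})$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

For $e\in E(v)$, the *branch* $(v,e)$ is the component containing $v$ after $e$ is deleted. Contracting its cores gives a matrix $U_{v,e}$ with columns indexed by $e$. Let $M_{v,e}$ be the unfolding of $Z_v$ with columns indexed by $e$. Then
$$U_{v,e}=\Gamma_{v,e}M_{v,e},\qquad \Gamma_{v,e}=\mathrm{Id}_{d_v}\otimes\bigotimes_{f=\{v,v'\}\in E(v)\setminus\{e\}}U_{v',f}. \tag{9}$$
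The unfolding of $\Phi(\theta)$ across $e=\{v,v'\}$ is $U_{v,e}U_{v',e}^\top$.

### Proof of Lemma 1

Suppose $\theta$ is the zero extension of a network with bond dimensions $r'_e\le r_e$. Initially $r'=r$. If every $M_{v,e}$ of that network is injective, then induction on (9) shows that every $U_{v,e}$ is injective. In this case $r'_e=s_e$ for all $e$, and we are done.

Otherwise some $M_{v,e}$ has a nonzero kernel. After an orthogonal gauge transformation, its last column is zero. A diagonal gauge transformation now multiplies the matching slice of the neighboring core by $t$ and changes nothing else. Letting $t\to0$ lowers $r'_e$ by one and increases no norm.

The orbit closure is closed and gauge invariant, so the step can be repeated inside it. The process terminates because $\sum_er'_e$ decreases. ∎

### Proof of Lemma 2

Let $(Z_v^\star)$ be the minimal representation being padded, and let $U,\Gamma,M$ refer to it. Each $U_{v,e}$ has $s_e$ columns and rank $s_e$. By (9), each $\Gamma_{v,e}$ and $M_{v,e}$ is also injective. Define
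$$\mathcal N_{v,e}=\{z:\ U_{v,e}^\top\Gamma_{v,e}z=0\}.$$
This is a complement of $\operatorname{range}M_{v,e}$, and its dimension is $c_v(\{e\})$. In a canonical form oriented toward $e$, it is the usual condition $M_{v,e}^\top z=0$.

**Fixing the gauge.** Split each bond as $\mathbb R^{s_e}\oplus\mathbb R^{h_e}$. For $J\subseteq E(v)$, let $Z_{v,J}$ be the block of $Z_v$ that uses the second summand exactly on $J$. Write $Z_{v,\emptyset}=Z_v^\star+a_v$. Consider the affine subspace $\mathcal S$ defined by two conditions:

- for every $v$ and $e\in E(v)$, the columns of the $e$-unfolding of $Z_{v,\{e\}}$ lie in $\mathcal N_{v,e}$;
- for every $v\ne o$, the columns of the $e_v$-unfolding of $a_v$ lie in $\mathcal N_{v,e_v}$.

On $\mathcal S$, the family $a=(a_v)$ has $D$ free coordinates. After choosing bases of the spaces $\mathcal N_{v,e}$, the remaining blocks are the tensors $W_{v,J}$. The codimension of $\mathcal S$ is $\sum_e(s_e^2+2s_eh_e)$.

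Let $\xi=(\xi_e)$ range over families of $r_e\times r_e$ matrices whose lower right $h_e\times h_e$ blocks vanish. The dimension of this space equals the codimension of $\mathcal S$. Suppose the infinitesimal gauge action of $\xi$ at the padded point is tangent to $\mathcal S$. We show that $\xi=0$.

The action changes $Z_{v,\{e\}}$ by $M_{v,e}$ times an off-diagonal block of $\xi_e$, up to sign and transposition. The two ends of $e$ involve the two different off-diagonal blocks. Since $\operatorname{range}M_{v,e}\cap\mathcal N_{v,e}=0$, both blocks vanish.

For $v\ne o$, the action changes $a_v$ by $M_{v,e_v}$ times the upper left block of $\xi_{e_v}$, again up to sign and transposition, plus terms linear in the $\xi_f$ with $f\in C(v)$. Induction from the leaves gives $\xi=0$.

By the inverse function theorem, the map $(\xi,\theta')\mapsto\exp(\xi)\cdot\theta'$, with $\theta'\in\mathcal S$, is a local analytic diffeomorphism. In these coordinates, $\Phi$ does not depend on $\xi$.

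**Expanding the error.** On $\mathcal S$, expand the contraction according to which edges carry redundant indices. At every vertex not touched by these edges, expand $Z_v^\star+a_v$. Each resulting term is a fixed multilinear function of some of the $a_v$ and of the tensors $W_S$, one for each connected component $S$ of the chosen edge set.

The term with no arguments is $\mathcal X^\star$. Near the origin, every term with at least two arguments has norm $O(\|a\|^2+F(W))$. Hence
$$\Phi(\theta)-\mathcal X^\star=\sum_v\Lambda_v(a_v)+\sum_S\Lambda_S(W_S)+O\big(\|a\|^2+F(W)\big). \tag{10}$$
Each linear map $\Lambda_v$ or $\Lambda_S$ applies branch matrices $U$ to the open true bonds of its argument. It is therefore injective.

**Orthogonality.** Define the support of $\Lambda_v$ to be $\{v\}$, and that of $\Lambda_S$ to be the vertex set of $S$. Let $\Pi_{v,e}$ be the orthogonal projection onto $\operatorname{range}U_{v,e}$, acting on the physical indices of the branch $(v,e)$. It has two properties.

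- It fixes every term whose support is disjoint from that branch.
- By the definition of $\mathcal N_{v,e}$, it annihilates $\Lambda_S(W_S)$ when $S\cap E(v)=\{e\}$, and it annihilates $\Lambda_v(a_v)$ when $e=e_v$.

Given two distinct vertices, we can name them $v,v'$ so that $v'$ is not a descendant of $v$. Then $v\ne o$, and $\Pi_{v,e_v}$ annihilates one of the two terms and fixes the other.

Any other pair of distinct terms can be ordered so that the first is some $\Lambda_S$, and the support of the second lies on one side of an edge $e_0\in S$. Walk within $S$ from $e_0$ into the opposite side, until reaching a leaf $v$ of $S$ with incident edge $e\in S$. Then $\Pi_{v,e}$ annihilates the first term and fixes the second.

The ranges of the maps in (10) are thus mutually orthogonal. By injectivity, the two sums together have squared norm $\asymp\|a\|^2+F(W)$. On a small neighborhood, the remainder is negligible in comparison. ∎

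## Appendix C: Proof of Lemma 3

**A recursion for $F$.** For $v\ne o$, unfold the blocks $W_{v,I\cup\{e_v\}}$, $I\subseteq C(v)$, with columns indexed by $e_v$. Stack them into a matrix $G_v$. For every $v$, stack the blocks $W_{v,I}$, $\emptyset\ne I\subseteq C(v)$, into a vector $b_v$. Each coordinate of $W$ occurs exactly once among these matrices and vectors.

Suppose $S$ is connected, contains $e$, and has all its other edges below $e$. Contract its blocks at all vertices except the upper end of $e$, obtaining a matrix $Y_S$ with $h_e$ columns. Let $R_e=\sum_SY_S^\top Y_S$, summed over these sets.

Such a set for $e_v$ consists of $e_v$ together with one such set for each $f$ in some $I\subseteq C(v)$. Also, every nonempty connected edge set has a unique highest vertex. These two observations give
$$R_{e_v}=G_v^\top A_vG_v,\qquad F=\sum_vb_v^\top B_vb_v, \tag{11}$$
where
$$A_v=\bigoplus_{I\subseteq C(v)}\mathrm{Id}_{c_v(I\cup\{e_v\})}\otimes\bigotimes_{f\in I}R_f,\qquad B_v=\bigoplus_{\emptyset\ne I\subseteq C(v)}\mathrm{Id}_{c_v(I)}\otimes\bigotimes_{f\in I}R_f.$$

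**Random exponents.** Each $W_S$ is homogeneous in $W$, so $F(tW)\asymp F(W)$ for fixed $t>0$. It therefore suffices to treat one bounded neighborhood. Take all $G_v$ and $b_v$ independent and uniform on their unit balls. We must estimate $\mathbb E\,e^{-nF}$.

Put $\varepsilon=n^{-1/2}$ and $L=\log(1/\varepsilon)$, and assume $L\ge1$. Induction on (11) gives $\|R_e\|\le1$. Let $y_{e,1}\ge\cdots\ge y_{e,h_e}$ be the square roots of the eigenvalues of $R_e$. Define the random vector $\zeta$ by
$$\max(\varepsilon,y_{e,j})=\varepsilon^{\zeta_{e,j}}.$$
The eigenvalues of a Kronecker product are the products of the eigenvalues of its factors. Hence the decreasingly ordered square roots $\sigma_{v,i}$ of the eigenvalues of $A_v$ satisfy
$$\max(\varepsilon,\sigma_{v,i})=\varepsilon^{\min\{1,\alpha_{v,i}(\zeta)\}}. \tag{12}$$
Since $\|G_v\|\le1$, we have $y_{e_v,j}\le\sigma_{v,j}$. Thus $\zeta\in\mathcal P$ always.

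**Contribution of one cell.** For $x\in\mathcal P$ and $\rho>0$, let $\mathcal Q(x,\rho)$ be the event $\|\zeta-x\|_\infty\le\rho/L$. We claim that there is a constant $\rho_0$ such that, uniformly in $x$ and $n$,
$$\mathbb E\big[e^{-nF}\mathbf 1_{\mathcal Q(x,1)}\big]\lesssim\varepsilon^{\Psi(x)}\lesssim\mathbb E\big[e^{-nF}\mathbf 1_{\mathcal Q(x,\rho_0)}\big]. \tag{13}$$

Reveal the matrices $G_v$ with children before parents. When $v$ is reached, $A_v$ is known. The law of $G_v$ is invariant under left rotations, so we may diagonalize $A_v$ and apply Lemma 5 with $\sigma_i=\sigma_{v,i}$ and $\eta_j=\varepsilon^{x_{e_v,j}}$. Edges with $h_e=0$ need no step.

Suppose the coordinates of $\zeta$ revealed so far are within $\rho/L$ of those of $x$. Sorting is nonexpansive in the maximum norm. By (12), $\max(\varepsilon,\sigma_{v,i})$ is therefore within a factor $\kappa=e^{|E|\rho}$ of $\varepsilon^{\min\{1,\alpha_{v,i}(x)\}}$. The quantity $u$ in Lemma 5 does not change when $\sigma_i$ is replaced by $\max(\varepsilon,\sigma_i)$, because $\eta_j\ge\varepsilon$. It follows that
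$$u/w\asymp\varepsilon^{\psi_v(x)}.$$
Applying Lemma 5(i) at each vertex gives
$$\mathbb P(\mathcal Q(x,1))\lesssim\varepsilon^{\sum_{v\ne o}\psi_v(x)}.$$

Constraint (6) supplies the hypothesis of Lemma 5(ii). With conditional probability $\gtrsim\varepsilon^{\psi_v(x)}$, the new coordinates are then within $(\log\kappa')/L$ of those of $x$. Replace $\rho$ by $\max\{\rho,\log\kappa'\}$ and continue. After finitely many steps, we obtain a constant $\rho_0$ with
$$\mathbb P(\mathcal Q(x,\rho_0))\gtrsim\varepsilon^{\sum_{v\ne o}\psi_v(x)}.$$

It remains to integrate the vectors $b_v$. Let $\tau_i^2$ be the eigenvalues of $B_v$. Rotating $b_v$ and comparing the unit ball with cubes gives
$$\mathbb E_{b_v}e^{-nb_v^\top B_vb_v}\asymp\prod_i\min\{1,\varepsilon/\tau_i\}=\varepsilon^{\sum_i(1-\beta_{v,i}(\zeta))_+}.$$
On either event in (13), replacing $\zeta$ by $x$ changes this by a bounded factor. This proves (13).

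**Summing over cells.** There is $c>0$ such that
$$\Psi(x)\ge\Psi_{\min}+c\operatorname{dist}_\infty(x,\mathcal M)\qquad(x\in\mathcal P). \tag{14}$$
To see this, write $x$ as a convex combination of the vertices of a polytope on which $\Psi$ is affine. Let $\omega$ be the total weight on vertices outside $\mathcal M$. Then $\operatorname{dist}_\infty(x,\mathcal M)\le\omega$. Since there are finitely many vertices in all, $\Psi(x)-\Psi_{\min}\ge c\omega$.

Put $k=\dim\mathcal M$. Cover $\mathcal P$ by grid cubes of side $1/L$, and choose a point of $\mathcal P$ in each cube that meets it. The set $\mathcal M$ is a finite union of polytopes. Hence the number of chosen points within distance $(i+1)/L$ of $\mathcal M$ is $\lesssim L^k(1+i)^{\sum_eh_e}$. By (13) and (14),
$$\mathbb E\,e^{-nF}\lesssim\varepsilon^{\Psi_{\min}}L^k\sum_{i\ge0}(1+i)^{\sum_eh_e}e^{-ci}\lesssim\varepsilon^{\Psi_{\min}}L^k.$$
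Conversely, $\mathcal M$ contains $\gtrsim L^k$ points at mutual distance greater than $2\rho_0/L$. Their events $\mathcal Q(x,\rho_0)$ are disjoint, so (13) gives the matching lower bound.

**Codimension.** Partition $\{F=0\}$ according to the ranks $t_e=\operatorname{rank}R_e$. Let $x_{e,j}=0$ for $j\le t_e$ and $x_{e,j}=1$ otherwise. The rank $\nu_v$ of $A_v$ is the number of zeros in $\alpha_v(x)$, and the rank of $B_v$ is $\sum_i(1-\beta_{v,i}(x))_+$.

Given the matrices below $v$, the condition $\operatorname{rank}R_{e_v}=t_{e_v}$ can be met exactly when $t_{e_v}\le\nu_v$. This is constraint (6). By the dimension formula for matrices of fixed rank, the condition then has codimension
$$(\nu_v-t_{e_v})(h_{e_v}-t_{e_v})=\psi_v(x)$$
in $G_v$. Finally, $F=0$ means $B_vb_v=0$ for every $v$, which imposes $\operatorname{rank}B_v$ linear conditions on $b_v$. The fibers at each stage have constant dimension, so the codimensions add up to $\Psi(x)$. Minimizing over the parts of the partition gives $\Psi_{\rm int}$. ∎

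## Appendix D: Proofs for the TT, Tucker and hierarchical Tucker formats

### Proof of Theorem 3

Root the path at $N$. The list $\alpha_k$ consists of $p_k$ zeros and $d_k$ copies of each $x_{k-1,j}$. The list $\beta_{k+1}$ consists of $q_k$ copies of each $x_{k,j}$.

For $z\in[0,1)$, let $t_k(z)=\#\{j:x_{k,j}\le z\}$. This identifies the points satisfying (4) with the nondecreasing right-continuous step functions having integer values $0\le t_k(z)\le h_k$. Constraint (6) says that $t(z)\in\mathcal T$ for all $z$.

For $x,\alpha\in[0,1]$, we have $(x-\alpha)_+=\int_0^1\mathbf 1\{\alpha\le z<x\}\,dz$. Applying this to every term of (5) gives
$$\Psi(x)=\int_0^1Q(t(z))\,dz.$$
Constant step functions correspond to points with coordinates in $\{0,1\}$. Therefore $\Psi_{\min}=\Psi_{\rm int}=\min_{\mathcal T}Q$.

A point is optimal exactly when its step function takes values in a chain of minimizers of $Q$. The points whose set of values is a given chain of $\ell$ elements form an open simplex of dimension $\ell-1$, parameterized by the jump locations. This proves the formula for $m$.

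**Uniform parameters.** Put $h=r-s$. We have $p_1=q_{N-1}=d-s$, and all other $p_k$ and $q_k$ equal $(d-1)s$. Thus
$$Q(t)=Q_0+d(s-1)(t_1+h-t_{N-1})+\sum_{k=1}^{N-1}(h-t_k)(dt_{k-1}-t_k),$$
where $Q_0=2h(d-s)+(N-3)(d-1)sh$.

If $t_{k-1}=0$, the $k$th summand is $-t_k(h-t_k)\ge-\lfloor h^2/4\rfloor$. If $t_{k-1}\ge1$, the summand is nonnegative because $d>h$, and it vanishes only for $t_k=h$. A return to zero costs at least $dh>\lfloor h^2/4\rfloor$. Every departure from zero except the first is preceded by a return, so
$$Q\ge Q_0-\lfloor h^2/4\rfloor.$$
Equality holds exactly for the sequences $(0,\dots,0,\tau,h,\dots,h)$ with $t_1=0$, $t_{N-1}=h$ and $\tau\in\{\lfloor h/2\rfloor,\lceil h/2\rceil\}$. These are feasible because $(d-1)s\ge h$, and they form a chain.

For $h=1$ there are $N-2$ such sequences. For $h\ge2$ there are $N-3$ positions for $\tau$, with one or two values according to the parity of $h$. Adding
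$$D=2s(d-s)+ds^2+(N-3)(d-1)s^2$$
to the minimum gives (3). ∎

### Proof of Theorem 4

Root the star at its center. At leaf $k$, the list $\alpha_k$ consists of $d_k-s_k\ge h_k$ zeros, so (6) is vacuous. In the shifted indexing,
$$\psi_k(x)=\sum_{j>s_k}(d_k+r_k+1-2j)\,x_{k,j}.$$
The center contributes
$$\sum_{\mathbf j\in\prod_k[r_k]}\Big(1-\sum_kx_{k,j_k}\Big)_+-\prod_ks_k-\sum_ks_k\sum_{j>s_k}(1-x_{k,j}).$$
Adding $D=\prod_ks_k+\sum_ks_k(d_k-s_k)$ proves (7). The linear coefficients in (7) lie between $d_k-r_k+s_k+1$ and $d_k+r_k-s_k-1$. For fixed $k$, their sum is $h_kd_k$.

(a) Use $(1-z)_+\ge1-z$ in every term. The resulting affine lower bound is exact at $x=0$ and strictly increasing in every free variable. Hence $x=0$ is the unique minimizer.

(b) Discard the terms whose multi-index has $j_k>s_k$ for at least two values of $k$. The resulting affine lower bound is exact when all free variables equal $1$, and it is strictly decreasing in each of them. Hence that point is the unique minimizer.

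For (c) and (d), take $s_k=1$, $r_k=2$ and $d_k=d$. There is one variable per mode. The objective is convex and symmetric, so it has a minimizer with equal coordinates. Thus
$$2\lambda=N(d-2)+\min_{0\le z\le1}g(z),\qquad g(z)=Ndz+\sum_{j=0}^N\binom Nj(1-jz)_+ .$$
On $(\frac1{\ell+1},\frac1\ell)$, the slope of $g$ is $N(d-T_\ell)$, where $T_\ell=\sum_{i=0}^{\ell-1}\binom{N-1}i$.

(c) Since $T_1=1<d\le N=T_2$, a minimizer is $z=1/2$, which gives the stated value. At a $\{0,1\}$ point with $u$ free variables equal to zero, the objective in (7) is $d(N-u)+2^u$. This gives the codimension.

(d) Take $N=\ell+1$ and $d=T_{\ell-1}+1$. Then $T_{\ell-1}<d\le T_\ell$, so $z=1/\ell$ is a minimizer. Its value is
$$g(1/\ell)=\sum_{j<\ell}\binom Nj+\frac{N(d-T_{\ell-1})}\ell\in\frac1\ell+\mathbb Z.\qquad∎$$

### Proof of Theorem 5

Put $h=r-s$, $P=s^2-s$ and $\gamma=\lfloor h^2/4\rfloor$. Since $N\ge5$, we can root the tree at an inner vertex that is not a cherry. At an inner vertex, $c_v(J)$ equals $P$, $s$ or $1$ when $|J|$ is $1$, $2$ or $3$, respectively. The hypotheses imply $h\le\min\{d-s,P\}$, so (6) is vacuous.

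**Lower bound.** First collect the terms of $\Psi$ that involve only one edge. An edge $e$ incident to a leaf contributes
$$\sum_{j=1}^h\big[(d-s+h+1-2j)x_{e,j}+P(1-x_{e,j})\big]\ge h(d-s),$$
because $d-s+h-1\le P$. Equality holds at $x_e\equiv1$.

For each of the $N-3$ inner edges, write $\underline x_e=x_{e,1}$ and $\overline x_e=x_{e,h}$. Its contribution is
$$Ph-\sum_{j<k}(x_{e,k}-x_{e,j})\ge Ph-\gamma(\overline x_e-\underline x_e),$$
since the gap $x_{e,j+1}-x_{e,j}$ is counted $j(h-j)\le\gamma$ times.

All remaining terms are nonnegative. For adjacent inner edges, define $\omega_{ef}=(\overline x_e-\underline x_f)_+$ if $f$ is directly below $e$. Define $\omega_{ef}=(1-\underline x_e-\underline x_f)_+$ if they have the same upper end. The remaining terms sum to at least $s\sum\omega_{ef}$, with each adjacent pair counted once.

A path between two cherries first ascends and then descends. Telescoping along its two halves gives
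$$\sum_{e\in\text{path}}(\overline x_e-\underline x_e)\le1+\sum_{e,f\text{ consecutive on the path}}\omega_{ef}.$$
The cherries are exactly the leaves of the tree formed by the inner edges. Draw that tree in the plane and join cyclically consecutive cherries. The resulting $\chi$ paths use each inner edge exactly twice, and hence each adjacent pair at most twice. Therefore
$$\sum_{e\text{ inner}}(\overline x_e-\underline x_e)\le\frac\chi2+\sum\omega_{ef}.$$
Since $\gamma\le s$, we conclude that
$$\Psi(x)\ge Nh(d-s)+(N-3)Ph-\frac{\gamma\chi}2. \tag{15}$$

**Attainment.** Set $x_e\equiv1$ on edges incident to leaves. On the edge above each cherry, set the first $\lfloor h/2\rfloor$ coordinates to $1/2$ and the others to $1$. Set $x_e\equiv1/2$ on all other edges.

Every term involving two or more edges now vanishes. Each edge above a cherry contributes $Ph-\gamma/2$, and each other inner edge contributes $Ph$. Thus equality holds in (15). Adding
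$$D=Ns(d-s)+s^3+(N-3)s^2(s-1)$$
completes the proof. ∎
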